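# DETECTION LIMITS IN SMOOTH DISCRIMINATION ANALYSIS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Two samples are drawn from bounded densities $f$ and $g$ on $[0,1]^d$, $d\ge2$, and the smaller one has size $N$. The Bayes rule is a boundary fragment of Hölder smoothness $\gamma$. Neither smoothness of the densities nor a margin condition is assumed. We find the smallest $L_1$ distance at which a difference between $f$ and $g$ can be detected. The bounds match up to constants, except at no more than three values of $\gamma$ in each dimension, where they match up to logarithms. If $\gamma\ge\gamma_1=\max\{2-2/d,(d-1)/3\}$, no test improves on the exponent given by empirical risk minimization. For $\gamma<\gamma_1$ detection is polynomially easier. Just below $\gamma_1$ the rate does not depend on $\gamma$ when $d\geq 3$: it is $N^{-2/(d+2)}$ for $d\le5$, $N^{-1/4}(\log N)^{-1/8}$ for $d=6$ and $N^{-1/4}$ for all $d\ge7$. For $\gamma_1<\gamma<d-1$ we also obtain a strong converse to the excess risk bound of Mammen and Tsybakov. At a small constant multiple of their rate, every decision rule loses, in the worst case, all but a polynomially small fraction of the advantage of the Bayes rule over guessing.

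## 1. Introduction.

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from unknown Lebesgue densities $f$ and $g$ on $K=[0,1]^d$, and put $N=n\wedge m$. A set $G\subset K$, used as a rule for assigning a new observation to $f$, has risk
$$R(G)=\frac12-\frac12\int_G(f-g)$$
under equal prior probabilities. The least possible risk is $R^*=\frac12-\frac14\|f-g\|_1$.

Mammen and Tsybakov (1999), henceforth MT, proposed to place the smoothness assumption on the set where $f$ exceeds $g$ and to allow the densities to be rough. Suppose that the densities are bounded and that the boundary of this set is the graph of a function of smoothness $\gamma$. Put $\rho=(d-1)/\gamma$. For $\rho>1$, Theorem 1 of MT shows that the minimizer $\hat G$ of the empirical risk satisfies
$$\mathbf E R(\hat G)-R^*\le CN^{-1/(1+\rho)}.\tag{1}$$
This part of their theorem does not use their margin condition. Its exponent cannot be improved for the excess risk, as one sees by letting the margin parameter tend to infinity in their Theorem 3.

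By (1), the rule $\hat G$ does better than a coin once $\|f-g\|_1$ exceeds a multiple of $N^{-1/(1+\rho)}$. The known lower bounds say little about what happens below this level. They perturb a *known* surface in many small cells, and show that a fixed fraction of the cells will be misclassified. This leaves two questions.

1. Can one tell that the populations differ at distances much smaller than the rate in (1)?
2. Below that rate, can a rule still obtain a fixed share of the advantage $\frac12-R^*$?

Experience with smooth densities suggests a positive answer to the first question. There, testing is polynomially easier than estimation [Ingster and Suslina (2003), Arias-Castro, Pelletier and Saligrama (2018)]. We show that smooth boundaries behave differently. If $1<\rho<\min\{3,d/2\}$, the answer to both questions is no. If $\rho>\min\{3,d/2\}$, the answer to the first is yes, and we determine by how much. In that range the rate is not a function of the entropy exponent $\rho$ alone, and dimension six is critical.

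The closest earlier work that we know concerns the detection of an excess of points near an unknown Hölder curve or surface [Arias-Castro, Donoho and Huo (2006), Arias-Castro, Efros and Levi (2010)]. These papers analyze scan statistics and related procedures, which for hypersurfaces lead to the exponent in (1). In our problem $f-g$ is arbitrary apart from its sign, so that an excess on one side of the surface may cancel a deficit on the other. This cancellation determines our rates.

Testing under other restrictions on the sign pattern of $f-g$ was studied by Diakonikolas, Kane and Nikishkin (2015) on the line, and by Diakonikolas, Kane and Liu (2024) for unions of rectangles. Tang and Yang (2023) consider distances defined by smooth test functions. Tests built from classifiers go back to Friedman (2004). Gerber, Han and Polyanskiy (2023) study their optimality for smooth densities and for discrete distributions.

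Our tests are of familiar types. The new ingredient in the upper bounds is an inequality which shows how much of $f-g$ must remain visible at coarse resolution (Lemma 2). It is similar in spirit to the bounds of Steinerberger (2020) relating transport distances to zero sets.

The lower bounds use Ingster's second moment method, with a surface whose height and slope are randomized at every scale. Unpredictable random paths were used for detection lower bounds by Arias-Castro, Candès, Helgason and Zeitouni (2008). Our moment calculation follows the Fourier approach to occupation densities [see Geman and Horowitz (1980)]. It is combined with a recursion on a tree (Lemma 3), of a kind known from polymers on hierarchical lattices [Derrida and Griffiths (1989)].

## 2. The results.

Fix $d\ge2$, $\gamma>0$, $L>0$ and $c_1>1$. Write $k=d-1$, denote points of $K$ by $x=(u,z)$ with $u\in[0,1]^k$, and let $\lambda$ be Lebesgue measure. Let $l$ be the largest integer smaller than $\gamma$. As in MT, $\Sigma(\gamma,L)$ consists of the $l$ times continuously differentiable functions $b:[0,1]^k\to[0,1]$ such that
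$$|b(u')-p_{b,u}(u')|\le L|u'-u|^\gamma\quad\text{for all }u,u',$$
where $p_{b,u}$ is the Taylor polynomial of order $l$ at $u$. The corresponding boundary fragment is $G_b=\{(u,z)\in K:z\le b(u)\}$.

Let $\mathcal F$ be the class of pairs $(f,g)$ of probability densities on $K$, bounded by $c_1$, such that for some $b\in\Sigma(\gamma,L)$
$$f\ge g\ \text{ on }G_b,\qquad f\le g\ \text{ on }K\setminus G_b.\tag{2}$$
Put $\mathcal F(\varepsilon)=\{(f,g)\in\mathcal F:\|f-g\|_1\ge\varepsilon\}$. We do not impose the margin condition of MT, since with fixed constants it keeps $\|f-g\|_1$ away from zero.

Fix $0<\delta<1$. The *detection limit* $\varepsilon^*_{n,m}$ is the infimum of the numbers $\varepsilon$ for which some test $\phi$ satisfies
$$\sup_{(f,f)\in\mathcal F}\mathbf E_{f,f}\,\phi+\sup_{(f,g)\in\mathcal F(\varepsilon)}\mathbf E_{f,g}(1-\phi)\le\delta .$$
The letters $c,C$ denote positive constants that depend only on $d,\gamma,L,c_1,\delta$ and may change from line to line. Tests may depend on these parameters.

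Define
$$\gamma_0=\max\Big\{1,\frac{d-2}4\Big\},\qquad \gamma_1=\max\Big\{2-\frac2d,\frac{d-1}3\Big\},$$
and let $r_N$ be given by the following table.

| Case | Range | $r_N$ |
|---|---|---|
| (a) | $\gamma\ge d-1$ | $N^{-1/2}$ |
| (b) | $\gamma_1\le\gamma<d-1$ | $N^{-\gamma/(\gamma+d-1)}$ |
| (c) | $\gamma_0<\gamma<\gamma_1$, $\ 3\le d\le5$ | $N^{-2/(d+2)}$ |
| | $\gamma_0<\gamma<\gamma_1$, $\ d=6$ | $N^{-1/4}(\log N)^{-1/8}$ |
| | $\gamma_0<\gamma<\gamma_1$, $\ d\ge7$ | $N^{-1/4}$ |
| (d) | $1<\gamma\le\gamma_0$ | $N^{-2\gamma/(4\gamma+d-2)}$ |
| (e) | $\gamma\le1$, $\ \gamma<d-1$ | $N^{-2\gamma/(3\gamma+d-1)}$ |

Cases (b) and (c) occur when $d\ge3$, and case (d) when $d\ge7$.

**THEOREM 1.** *For $N$ large enough, $\varepsilon^*_{n,m}\le Cr_N$, with two exceptions. If $\gamma=d-1$, the bound is $Cr_N\log N$. If $d\ge7$ and $\gamma=(d-2)/4$, it is $Cr_N(\log N)^{3/8}$.*

In cases (a) and (b) the test rejects when the minimal empirical risk is small. In the other cases it uses a quadratic statistic and does not estimate the boundary.

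The next theorem shows that no test does better.

**THEOREM 2.** *For $N$ large enough, $\varepsilon^*_{n,m}\ge cr_N$, with one exception. If $d\ge3$ and $\gamma=\gamma_1$, the bound is $cr_N(\log N)^{-C}$. These bounds remain valid if the density of the larger sample is known to be uniform.*

**COROLLARY 1.** *Suppose that $\gamma\notin\{\gamma_1,d-1\}$ and, if $d\ge7$, that $\gamma\ne(d-2)/4$. Then $\varepsilon^*_{n,m}\asymp r_N$. At the excluded values this holds up to a power of $\log N$. In particular, $\varepsilon^*_{n,m}$ has exactly the order of the bound (1) if $1<\rho<\min\{3,d/2\}$, and it is smaller by a power of $N$ if $\rho>\min\{3,d/2\}$.*

For example, take $\gamma=2$. In dimensions $4$, $5$ and $6$ the detection limit has the order $N^{-2/(d+1)}$ of the bound (1). In dimensions $8$ and $9$ it has order $N^{-1/4}$, and for $d\ge11$ it has order $N^{-4/(d+6)}$.

An informal calculation explains the table for $\gamma>1$. One way to hide an $L_1$ difference $\varepsilon$ is a *double layer*, in which $f-g$ is positive in a layer of thickness $\varepsilon$ below the surface and negative in such a layer above it. After smoothing with bandwidth $h\geq\varepsilon$, this has size $\varepsilon^2/h^2$ on a set of volume $h$. A $\chi^2$ statistic with $h^{-d}$ cells then has signal-to-noise ratio
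$$N\varepsilon^4h^{(d-6)/2}.$$
The finest scale is best if $d<6$ and the coarsest if $d>6$. For $d=6$ all scales contribute equally. This gives case (c).

A second way is an *alternating layer*, a single layer whose sign changes along the surface. Condition (2) allows a change of sign over horizontal distances $h=\varepsilon^{1/\gamma}$. The ratio is now $N\varepsilon^2h^{(d-2)/2}$, which gives case (d). In case (b) it is cheaper to search over all surfaces than to use a $\chi^2$ statistic.

We turn to the second question. For a data-dependent rule $\tilde G$ and $f\ne g$, let
$$\operatorname{eff}(\tilde G;f,g)=\frac{\frac12-\mathbf E_{f,g}R(\tilde G)}{\frac12-R^*}.$$
This equals $1$ for the Bayes rule and $0$ for guessing.

**THEOREM 3.** *Let $d\ge3$ and $\gamma_1<\gamma<d-1$, so that $r_N=N^{-1/(1+\rho)}$. There are constants $c,C$ such that, for $N$ large enough,*
$$\sup_{\tilde G}\ \inf_{(f,g)\in\mathcal F(Cr_N)}\operatorname{eff}(\tilde G;f,g)\ge\frac12,\tag{3}$$
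$$\sup_{\tilde G}\ \inf_{(f,g)\in\mathcal F(cr_N)}\operatorname{eff}(\tilde G;f,g)\le CN^{-1/16}.\tag{4}$$
*The suprema are over all decision rules.*

Inequality (3) restates (1) and is included for comparison. The new statement is (4), whose exponent we have not optimized. In this range of $\gamma$, dividing the distance by a constant leads from a problem that empirical risk minimization solves to one in which every rule is, relative to the Bayes rule, almost useless.

**REMARK 1.** MT require that $\{f\ge g\}=G_b$, whereas (2) allows ties outside $G_b$. This makes no difference. To each function $f-g$ used in the lower bounds one can add
$$\eta\,\big\{\mathbf I_{G_b}/\lambda(G_b)-\mathbf I_{K\setminus G_b}/\lambda(K\setminus G_b)\big\}.$$
This removes the ties, increases the $L_1$ distance, and changes the law of the data by $O(N\eta)$ in total variation. Then let $\eta\downarrow0$.

**REMARK 2.** Suppose that $G_b$ in (2) is replaced by an arbitrary convex subset of $K$. For $d=4,5,6$ the detection limit has order $N^{-2/(d+1)}$, and Theorem 3 holds with this rate. The upper bounds use only the entropy exponent $\rho=(d-1)/2$ [Bronshtein (1976)]. For the lower bounds, take $\gamma=2$ and replace the constant $\frac12$ in (9) below by $\frac12-|u|^2/(16d)$. The random part of (9) has second derivatives of order $\tau$, so the boundary is concave for small $\tau$. The rest of the proof involves only differences of two boundaries and is unchanged.

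**REMARK 3.** We do not determine the logarithmic factors at the values of $\gamma$ excluded in Corollary 1.

## 3. Proofs.

Throughout, $s=f-g$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(K)$.

**PROOF OF THEOREM 1.** *Cases* (a) *and* (b). We use the following known bound [Han (2021), Theorem 2.3 and Remark 2.4; compare Lemmas 1 and 3 of MT]. Let $P_N$ be the empirical measure of $N$ observations from $P$. If a countable class of sets has $\eta$-entropy with bracketing at most $A\eta^{-\rho}$ in $L_1(P)$, then
$$\mathbf E\sup_G|P_N(G)-P(G)|\le C(A,\rho)\,e_N,\qquad e_N=\begin{cases}N^{-1/2},&\rho<1,\\ N^{-1/2}\log N,&\rho=1,\\ N^{-1/(1+\rho)},&\rho>1.\end{cases}\tag{5}$$
By (11) of MT, boundary fragments satisfy this entropy condition with $\rho=k/\gamma$, uniformly over densities bounded by $c_1$.

Let $G=G_b$, where $b$ ranges over a countable uniformly dense subset of $\Sigma(\gamma,L)$, and put
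$$R_{n,m}(G)=\frac1{2n}\sum_{i=1}^n\mathbf I(X_i\notin G)+\frac1{2m}\sum_{i=1}^m\mathbf I(Y_i\in G).$$
Since $\inf_GR(G)=R^*$, (5) gives $\mathbf E|\min_GR_{n,m}(G)-R^*|\le Ce_N$ on $\mathcal F$. Reject when $\min_GR_{n,m}(G)\le\frac12-\varepsilon/8$. By Markov's inequality both error probabilities are at most $Ce_N/\varepsilon$. This settles (a) and (b).

For the other cases put
$$\beta=\max\{\gamma,1\},\qquad D=1+k\beta/\gamma,\qquad \nu=(D-2)/4 .$$
Thus $D=d$ if $\gamma\ge1$, and $D=1+\rho$ if $\gamma\le1$. In cases (c)–(e) we have $\nu>0$.

A *cell of level* $j\geq0$ is the product of a dyadic cube of side $2^{-\lceil j\beta/\gamma\rceil}$ in $[0,1]^k$ and a dyadic interval of length $2^{-j}$. The cells form nested partitions of $K$. Let $V_j$ be the space of functions that are polynomials of degree at most $\max\{l,1\}$ on each cell of level $j$. These spaces increase with $j$, and $\dim V_j\le C2^{jD}$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and put
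$$y_j=2^{-jD/4}\|\Pi_js\| .$$

The first lemma is the usual variance calculation for a kernel two-sample statistic [cf. Gretton et al. (2012)].

**LEMMA 1.** *Let $(\mu_j)$ and $(a_j)$ be nonzero, finitely supported sequences of nonnegative numbers, and let $N\ge 2$. For each of the conditions*
$$\sum_j\mu_jy_j^2\ge CN^{-1}\Big(\sum_j\mu_j^2\Big)^{1/2},\tag{6}$$
$$\sum_ja_jy_j\ge CN^{-1/2}\Big(\sum_ja_j^{4/3}\Big)^{3/4},\tag{7}$$
*there is a test of $f=g$ against the pairs in $\mathcal F$ satisfying it, whose maximal error probabilities sum to at most $\delta$. The constant $C$ does not depend on the sequences.*

PROOF. Let $H=\sum_j\mu_j2^{-jD/2}\Pi_j$, and denote its kernel by $H(x,x')$. Its Hilbert–Schmidt norm satisfies
$$\|H\|_{HS}^2=\sum_{i,j}\mu_i\mu_j2^{-(i+j)D/2}\dim V_{i\wedge j}\le C\sum_{i,j}\mu_i\mu_j2^{-|i-j|D/2}\le C\sum_j\mu_j^2 .$$
Define
$$U=\frac1{N(N-1)}\sum_{1\le i\ne i'\le N}\big\{H(X_i,X_{i'})+H(Y_i,Y_{i'})-H(X_i,Y_{i'})-H(Y_i,X_{i'})\big\}.$$
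This is a $U$-statistic in the pairs $(X_i,Y_i)$, with mean $\theta=\langle s,Hs\rangle=\sum_j\mu_jy_j^2$. Its kernel has second moment at most $16c_1^2\|H\|_{HS}^2$. The conditional mean of the kernel given $(X_1,Y_1)$ is $Hs(X_1)-Hs(Y_1)$, which has variance at most $2c_1\|Hs\|^2\le2c_1\|H\|_{HS}\,\theta$. With $t=\|H\|_{HS}/N$, Hoeffding's variance formula gives
$$\operatorname{Var}U\le C(t\theta+t^2).$$
Reject when $U>Bt$. By Chebyshev's inequality, for a large constant $B$ the errors under $\theta=0$ and under $\theta\ge2Bt$ sum to at most $\delta$. This proves the claim for (6).

For (7), take $\mu_j=a_j^{2/3}$. Then $(\sum a_jy_j)^2\le(\sum\mu_jy_j^2)(\sum a_j^{4/3})$, so (7) implies (6). □

**LEMMA 2.** *For $0<\varepsilon<1$ there is an integer $J=J(\varepsilon)\ge0$, with $2^{-\beta J}\asymp\varepsilon$, such that the following holds. For all $(f,g)\in\mathcal F(\varepsilon)$ and all integers $i\ge0$ with $2^{-i}\ge\varepsilon$,*
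$$c\,\varepsilon^2\le2^{-i}\sum_{j=0}^i2^{\nu j}y_j+\sum_{i<j\le J}2^{(\nu-\beta)j}y_j.\tag{8}$$

PROOF. Let $b$ be as in (2) and put $v(u,z)=b(u)-z$. Then $s=|s|\operatorname{sign}v$ almost everywhere.

The function $b$ is Hölder continuous with exponent $\gamma/\beta=\min\{\gamma,1\}$, uniformly over $\Sigma(\gamma,L)$. For $\gamma>1$ this holds because the polynomials $p_{b,u}$ are uniformly bounded on the cube, and hence so are their gradients. On the base of each cell of level $j$, let $b_j$ be the Taylor polynomial of $b$ at the center of that base. There is a constant $A\ge1$ such that $|b-b_j|\le A2^{-\beta j}$, and such that $v$ oscillates by at most $A2^{-j}$ on each cell of level $j$.

Let $J$ be the least integer with $A2^{-\beta J}\le\varepsilon/(32c_1)$, and put $J'=\max\{i,J\}$.

Let $T_j$ be the union of the cells of level $j$ that contain a point with $|v|\le4A2^{-j}$. Then $K=T_0\supset T_1\supset\cdots$. On $T_j$ we have $|v|\le5A2^{-j}$, so $\lambda(T_j)\le10A2^{-j}$. On any cell of level $j$ outside $T_j$, the sign of $v$ is constant. Define
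$$h=2^{-i}\sum_{j=1}^i(\operatorname{sign}v)\,\mathbf I_{T_{j-1}\setminus T_j}+(b_i-z)\,\mathbf I_{T_i}+\sum_{j=i+1}^{J'}(b_j-b_{j-1})\,\mathbf I_{T_j}.$$
The terms with index $j$ belong to $V_j$, and the middle term belongs to $V_i$. The norms are at most $C2^{-i}2^{-j/2}$ in the first sum, $C2^{-i}2^{-i/2}$ for the middle term, and $C2^{-\beta j}2^{-j/2}$ in the last sum. Since $2^{-j/2}\|\Pi_js\|=2^{\nu j}y_j$, it follows that $\langle s,h\rangle$ is at most $C$ times the right side of (8).

We now bound $\langle s,h\rangle$ from below. There are three regions.

- Outside $T_i$ we have $h=2^{-i}\operatorname{sign}v$.
- On $T_j\setminus T_{j+1}$, for $i\le j<J'$, we have $h=b_j-z$ and $|v|>2A2^{-j}$. Hence $|h-v|\le|v|/2$.
- On $T_{J'}$ we have $|h-v|\le\varepsilon/(32c_1)$.

Therefore, almost everywhere,
$$sh\ge|s|\Big\{\frac12\min(|v|,2^{-i})-\frac{\varepsilon}{32c_1}\Big\}.$$
The set $\{|v|\le\varepsilon/(4c_1)\}$ has measure at most $\varepsilon/(2c_1)$. As $|s|\le c_1$, it carries at most half of $\|s\|_1$. Thus
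$$\langle s,h\rangle\ge\|s\|_1\Big\{\frac{\varepsilon}{16c_1}-\frac{\varepsilon}{32c_1}\Big\}\ge\frac{\varepsilon^2}{32c_1}.\qquad\square$$

Put $I=\lfloor\log_2(1/\varepsilon)\rfloor$, so that $J\le I+C$. The remaining cases correspond to different choices of $i$ in (8).

*Case* (e), *and case* (c) *with* $d\le5$. Take $i=I$. Then (8) gives $\sum_{j\le I+C}2^{\nu j}y_j\ge c\varepsilon$. Since $\nu>0$, condition (7) with these weights holds as soon as $\varepsilon\ge CN^{-1/2}\varepsilon^{-\nu}$. This means $\varepsilon\ge CN^{-2/(D+2)}=Cr_N$.

*Case* (d), *and case* (c) *with* $d\ge7$. Here $\beta=\gamma$ and $\nu=(d-2)/4$. Take $i=0$ and $a_j=2^{(\nu-\gamma)j}$ for $0\le j\le J$. Then $\sum a_jy_j\ge c\varepsilon^2$, and
$$\Big(\sum_ja_j^{4/3}\Big)^{3/4}\le\begin{cases}C,&\gamma>\nu,\\ C(\log(1/\varepsilon))^{3/4},&\gamma=\nu,\\ C\varepsilon^{1-\nu/\gamma},&\gamma<\nu.\end{cases}$$
So (7) holds when $\varepsilon$ is a large multiple of $N^{-1/4}$, $N^{-1/4}(\log N)^{3/8}$ or $N^{-2\gamma/(4\gamma+d-2)}$, respectively.

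*Case* (c) *with* $d=6$. Here $\nu=1<\gamma=\beta$. For each $0\le i\le I$, (8) and the Cauchy–Schwarz inequality give
$$c\,\varepsilon^4\le\sum_{j\le i}2^{j-i}y_j^2+2^{-2(\gamma-1)i}\sum_{j\le J}y_j^2 .$$
Summing over $i$ yields $\sum_{j\le I+C}y_j^2\ge cI\varepsilon^4$. Condition (6), with $\mu_j=1$ for $j\le I+C$, therefore holds if $\varepsilon^4\ge CN^{-1}I^{-1/2}$. This is true when $\varepsilon$ is a large multiple of $N^{-1/4}(\log N)^{-1/8}$. □

**PROOF OF THEOREM 2.** Let $a=\frac12\min\{1,c_1-1\}$. We shall construct a random function $s$ such that $|s|\le a$, $\int s=0$, and $s$ has the signs required in (2). Put $(f,g)=(1+s,1)$ if $n\le m$, and $(f,g)=(1,1-s)$ otherwise.

Let $\mathbf E_0$ refer to $f=g=1$, and let $\Lambda_s$ be the likelihood ratio with respect to this pair. Write $\mathbf E$ for expectation over $s$ and an independent copy $s'$. Then $\mathbf E_0\Lambda_s\Lambda_{s'}=(1+\langle s,s'\rangle)^N$, so that
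$$\mathbf E_0(\mathbf E\Lambda_s-1)^2\le\mathbf Ee^Z-1,\qquad Z=N\langle s,s'\rangle .$$
The two maximal error probabilities of any test therefore sum to at least $1-\frac12(\mathbf Ee^Z-1)^{1/2}$. It suffices to make $\mathbf Ee^Z-1$ smaller than a given constant while $\|s\|_1$ has the required order.

In case (a), take $s=\varepsilon\operatorname{sign}(\frac12-z)$. Then $Z=N\varepsilon^2$, which settles this case. The other cases require a random surface.

*The surface.* Let $J$ be a large integer, now chosen anew. For $0\le j\le J$ put
$$\ell_j=1+\min\{j,J-j\},\qquad\eta_j=\frac1{8\ell_j^2},\qquad w_j=\tau\,\ell_j^{-2\gamma-2}\,2^{-\gamma j},$$
where $\tau$ is a small constant. Set
$$\varepsilon=w_J=\tau2^{-\gamma J}.$$

We define a tree of cubes whose root, at level $0$, is $[0,1]^k$. Divide each cube of level $j-1$ into $2^k$ congruent cubes $\tilde Q$, and shrink each $\tilde Q$ about its center by the factor $1-\eta_j$. The resulting cubes $Q$ form level $j$. Since $\sum_j\eta_j<\frac12$, their side length $h_j$ satisfies $2^{-j-1}\le h_j\le2^{-j}$. The cubes of level $J$ are called *leaves* and are denoted by $S,S'$. Their union has measure at least $2^{-k}$.

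For $Q$ of level $j\ge1$, choose a smooth function $\varphi_Q$ that equals $1$ on $Q$, is supported in the interior of $\tilde Q$, and has derivatives of order $i\le l+1$ bounded by $C(\eta_jh_j)^{-i}$. For the root put $\varphi_Q=1$. With $u^Q$ denoting the center of $Q$, define the random affine function
$$\pi_Q(u)=\xi_{Q,0}+\sum_{i=1}^k\xi_{Q,i}\,\frac{u_i-u^Q_i}{h_j}.$$
All the $\xi$'s are independent and have a fixed $C^\infty$ density supported in $[-1,1]$. Put
$$b^\circ=\frac12+\sum_{j=0}^Jw_j\sum_{Q\text{ of level }j}\varphi_Q\pi_Q.\tag{9}$$

The functions within one level have disjoint supports. Hence the $j$th term of (9) has derivatives of order $i\le l+1$ bounded by $Cw_j(\eta_jh_j)^{-i}$. Its Taylor remainder of order $l$, between points at distance $t$, is at most
$$Cw_j\min\Big\{\Big(\frac t{\eta_jh_j}\Big)^l,\Big(\frac t{\eta_jh_j}\Big)^{l+1}\Big\}\le Cw_j\Big(\frac t{\eta_jh_j}\Big)^\gamma\le C\tau\ell_j^{-2}t^\gamma ,$$
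with $C$ independent of $\tau$. As $\sum_j\ell_j^{-2}\le4$, for small $\tau$ we have $b^\circ\in\Sigma(\gamma,L/2)$, $|b^\circ-\frac12|\le\frac18$ and $\varepsilon\le\frac1{16}$, for every $J$ and every realization.

On a leaf $S$, only the cubes containing $S$ contribute to (9), and their functions $\varphi_Q$ equal $1$ there.

*The perturbations.* We use functions of the form
$$s(u,z)=a\sum_S\chi_S(u)\,\psi\Big(\frac{b^\circ(u)-z}\varepsilon\Big).$$

For the *double layer*, take $\chi_S=\mathbf I_S$ and $\psi(t)=\operatorname{sign}(t)\mathbf I(|t|\le1)$. Then (2) holds with $b=b^\circ$.

For the *alternating layer*, take $\psi(t)=\mathbf I(|t|\le1)$. In each leaf fix two cubes $S_+$ and $S_-$ of side $h_J/4$, at distance at least $h_J/8$ from each other and from the boundary of $S$. Put $\chi_S=\sigma_S(\mathbf I_{S_+}-\mathbf I_{S_-})$, where the $\sigma_S$ are independent symmetric signs, independent of the $\xi$'s. Let $\tilde\chi_S$ be a smooth function supported in $S$ that agrees with $\chi_S$ on $S_+\cup S_-$, is bounded by $1$, and has derivatives of order $i\le l+1$ bounded by $Ch_J^{-i}$. Then (2) holds with
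$$b=b^\circ+2\varepsilon\sum_S\tilde\chi_S .$$
Since $\varepsilon h_J^{-\gamma}\le C\tau$, this function belongs to $\Sigma(\gamma,L)$ for small $\tau$. We now fix such a $\tau$.

In both constructions $|s|\le a$, $\int s=0$, and $\|s\|_1$ is a nonrandom number of order $\varepsilon$.

We can write $Z=\sum_SZ_S$, where $Z_S=N\int_{S\times[0,1]}ss'$. To each cube $Q$ attach the variables $\xi_{Q,i}$ of both copies, and to each leaf also its signs. Then $Z_S$ depends only on the variables attached to the cubes containing $S$. For a sum with this structure, two moments control the exponential moment.

**LEMMA 3.** *Attach independent random elements to the cubes of the tree. Suppose that each $Z_S$ is a function of the elements attached to the cubes containing $S$, and that $|Z_S|\le1$. Let $\mathbf E_Q$ denote conditional expectation given the elements attached to the cubes strictly containing $Q$. Assume that, for numbers $\Delta_0,\dots,\Delta_J$ and every $Q$ of level $j$, almost surely*
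$$\sum_{S\subset Q}|\mathbf E_QZ_S|+\sum_{S,S'\subset Q}|\mathbf E_Q(Z_SZ_{S'})|\le\Delta_j.\tag{10}$$
*There is $c_d>0$, depending only on $d$, such that $\sum_j\Delta_j\le c_d$ implies $\mathbf Ee^Z\le1+3\Delta_0$.*

PROOF. Take $c_d\le\frac12$. Put $Z_Q=\sum_{S\subset Q}Z_S$ and
$$M_Q=\mathbf E_QZ_Q,\qquad W_Q=\tfrac12\mathbf E_QZ_Q^2,\qquad R_Q=\mathbf E_Q(e^{Z_Q}-1-Z_Q)\ge0 .$$
At level $j$ we have $|M_Q|\le\Delta_j\le1$. By Jensen's inequality,
$$R_Q\ge e^{M_Q}-1-M_Q\ge M_Q^2/3.\tag{11}$$
We show by downward induction that $R_Q\le2\Delta_j$ at level $j$. At the root this proves the lemma. For a leaf, the inequality $e^t-1-t\le t^2$ for $|t|\le1$ gives $R_S\le2W_S\le\Delta_J$.

Let $i<J$, and assume the claim at all levels greater than $i$. Let $P$ have level $j$, where $i\le j<J$, and let $P',P''$ range over its children. Given the elements attached to $P$ and its ancestors, the variables $Z_{P'}$ are independent. Therefore
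$$1+M_P+R_P=\mathbf E_P\prod_{P'}(1+M_{P'}+R_{P'}),$$
$$M_P=\mathbf E_P\sum_{P'}M_{P'},\qquad W_P=\mathbf E_P\Big\{\sum_{P'}W_{P'}+\frac12\sum_{P'\ne P''}M_{P'}M_{P''}\Big\}.$$
Expand the product. Apart from the terms $1$, $M_{P'}$, $R_{P'}$ and $M_{P'}M_{P''}$, every term contains either a factor $R$ and at least one further factor, or at least three factors $M$. By the induction hypothesis and (11), each such term has modulus at most $3\Delta_{j+1}\sum_{P'}R_{P'}$. Hence, with $C_d$ depending only on $d$,
$$R_P-W_P\le\mathbf E_P\Big\{\sum_{P'}(R_{P'}-W_{P'})+C_d\Delta_{j+1}\sum_{P'}R_{P'}\Big\}.\tag{12}$$

Fix $Q$ of level $i$. For $i\le j\le J$, let $\bar R_j$ and $\bar W_j$ be the sums of $\mathbf E_QR_P$ and of $\mathbf E_QW_P$ over the cubes $P\subset Q$ of level $j$. The quantity $2\bar W_j$ is a sum of some of the terms $\mathbf E_Q(Z_SZ_{S'})$. So $\bar W_j\le\Delta_i/2$ by (10). Also $\bar R_J\le2\bar W_J$. Summing (12) over $P$ and over levels, we obtain
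$$\bar R_j\le\bar W_j+(\bar R_J-\bar W_J)+C_d\sum_{j'>j}\Delta_{j'}\bar R_{j'}\le\Delta_i+C_dc_d\max_{i\le j'\le J}\bar R_{j'} .$$
If $C_dc_d\le\frac12$, it follows that $\max_j\bar R_j\le2\Delta_i$. Since $\bar R_i=R_Q$, the induction is complete. □

*Verification of* (10). Let $B$ be the difference of the two copies of $b^\circ$. Integration in $z$ and Plancherel's formula give
$$Z_S=Na^2\varepsilon\int_S\chi_S(u)\chi'_S(u)\int_{\mathbb R}e^{\mathrm itB(u)/\varepsilon}\,p(t)\,dt\,du,\qquad p=\frac{|\hat\psi|^2}{2\pi}.\tag{13}$$
For the double layer $|\hat\psi(t)|^2=4(1-\cos t)^2/t^2$, so $p(t)\le C\min\{t^2,t^{-2}\}$. For the alternating layer $|\hat\psi(t)|^2=4\sin^2t/t^2$, so $p(t)\le C\min\{1,t^{-2}\}$.

Fix $Q$ of level $j$ and put
$$\vartheta=\vartheta_j=\varepsilon/w_j=\ell_j^{2\gamma+2}2^{-\gamma(J-j)}\le C .$$
Let $q(t)=|\mathbf Ee^{\mathrm it\xi}|^2$. This is the characteristic function of a difference of two independent $\xi$'s. It is at most $1$ and decreases faster than any power.

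For $u$ in a leaf contained in $Q$, write $v=(u-u^Q)/h_j\in[-\frac12,\frac12]^k$, and similarly for $u'$. Integrating first over the variables $\xi_{Q,i}$ of the two copies, we find
$$|\mathbf E_Qe^{\mathrm itB(u)/\varepsilon}|\le q(t/\vartheta),\tag{14}$$
$$|\mathbf E_Qe^{\mathrm i\{tB(u)+t'B(u')\}/\varepsilon}|\le q\Big(\frac{t+t'}\vartheta\Big)\prod_{i=1}^kq\Big(\frac{tv_i+t'v_i'}\vartheta\Big).\tag{15}$$
If $v$ ranges over a cube of side $\zeta$ and the other variables are fixed, the product over $i$ in (15) has integral at most
$$C\min\{\zeta,\vartheta/|t|\}^k.\tag{16}$$

Consider the double layer. By (13) and (14),
$$\sum_{S\subset Q}|\mathbf E_QZ_S|\le N\varepsilon h_j^k\int p(t)q(t/\vartheta)\,dt\le CN\varepsilon h_j^k\vartheta^3.\tag{17}$$
For the second moments, insert (15) and extend the integration in $v$ and $v'$ to the whole unit cube. The bound (15) is symmetric under exchange of $(t,v)$ and $(t',v')$. Since $p(t)p(t')\le\frac12\{p(t)^2+p(t')^2\}$, we may replace $p(t)p(t')$ by $p(t)^2$. Integrate first in $v$, using (16) with $\zeta=1$, and then in $v'$ and $t'$. This gives
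$$\sum_{S,S'\subset Q}|\mathbf E_Q(Z_SZ_{S'})|\le CN^2\varepsilon^2h_j^{2k}\,\vartheta\int p(t)^2\min\{1,\vartheta/|t|\}^k\,dt.\tag{18}$$
Here $p(t)^2\le C\min\{t^4,t^{-4}\}$. Splitting the integral at $|t|=\vartheta$, we see that
$$\vartheta\int p(t)^2\min\{1,\vartheta/|t|\}^k\,dt\le\begin{cases}C\vartheta^d,&d\le5,\\ C\vartheta^6\log(2+1/\vartheta),&d=6,\\ C\vartheta^6,&d\ge7.\end{cases}$$

Put $d_*=\min\{d,6\}$, and note that $\gamma_1=2k/d_*$. We have $h_j\le2^{-j}$, $\vartheta_j\le C\varepsilon\ell_j^{C}2^{\gamma j}$ and $\log(2+1/\vartheta_j)\le C(1+J-j)$. So (17) and (18) show that the double layer satisfies (10) with $\Delta_j=\Delta_j'+\Delta_j''$, where
$$\begin{aligned}\Delta'_j&=C\ell_j^C\,N\varepsilon^4\,2^{(3\gamma-k)j},\\ \Delta_j''&=C\ell_j^C\,N^2\varepsilon^{d_*+2}\,2^{d_*(\gamma-\gamma_1)j}\,(1+J-j)^{\mathbf I(d=6)}.\end{aligned}\tag{19}$$

Now consider the alternating layer. Because of the random signs, $\mathbf E_QZ_S=0$, and $\mathbf E_Q(Z_SZ_{S'})=0$ for $S\ne S'$. For the diagonal terms we repeat the derivation of (18). The pair $(v,v')$ is now restricted to the symmetric set on which both points lie in the same leaf. Thus (16) applies with $\zeta=h_J/h_j$, and
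$$\sum_{S\subset Q}\mathbf E_QZ_S^2\le CN^2\varepsilon^2h_j^{2k}\,\vartheta\int p(t)^2\min\{\zeta,\vartheta/|t|\}^k\,dt .$$
The integral is at most $C\zeta^k$, since $p^2$ is integrable. If $k\ge2$ it is also at most $C\zeta^{k-1}\vartheta$, since $p$ is bounded. As $\zeta\le C\varepsilon^{1/\gamma}2^j$, the alternating layer satisfies (10) with
$$\Delta_j=C\ell_j^C\,N^2\varepsilon^{3+\rho}\,2^{-(k-\gamma)j},\tag{20}$$
and, if $d\ge3$, also with
$$\Delta_j=C\ell_j^C\,N^2\varepsilon^{4+(d-2)/\gamma}\,2^{-(d-2\gamma)j}.\tag{21}$$

*Choice of $\varepsilon$.* Let $0<\kappa<1$ be a small constant, and let $J$ be the least integer for which $\varepsilon\le\kappa r_N$. Then $\varepsilon\ge2^{-\gamma}\kappa r_N$, and $J\le C\log N$ for large $N$. The constants $C$ below do not depend on $\kappa$.

In cases (b)–(e) we have $r_N\le N^{-1/(1+\rho)}$. Hence, for small $\kappa$,
$$|Z_S|\le2N\varepsilon h_J^k\le CN\varepsilon^{1+\rho}\le C\kappa\le1 .$$
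By Lemma 3 it remains to show that $\sum_j\Delta_j\le C\kappa$. We use $\ell_j\le1+j$ in sums whose geometric factor decreases, and $\ell_j\le1+J-j$ in sums whose geometric factor increases. The powers of $\ell_j$ then affect only the constants.

*Case* (b). Use the double layer. If $\gamma>\gamma_1$, then $3\gamma>k$, and both geometric factors in (19) increase. Since $2^{-J}\asymp\varepsilon^{1/\gamma}$,
$$\sum_j\Delta_j\le C\big\{N\varepsilon^{1+\rho}+(N\varepsilon^{1+\rho})^2\big\}\le C\kappa.\tag{22}$$
If $\gamma=\gamma_1$, the geometric factors are nondecreasing, and the first inequality in (22) holds with an additional factor $J^C$. This factor is offset by replacing $r_N$ with $r_N(\log N)^{-C}$ in the choice of $J$.

*Case* (c). Use the double layer. Since $\gamma<\gamma_1$,
$$\sum_j\Delta_j''\le CN^2\varepsilon^{d_*+2}J^{\mathbf I(d=6)}\le C\kappa .$$
If $d\ge6$, then $3\gamma<k$, and $\sum_j\Delta_j'\le CN\varepsilon^4\le C\kappa$. If $d\le5$, then
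$$\sum_j\Delta_j'\le CJ^CN\varepsilon^{\min\{4,1+\rho\}}\to0,$$
because $N\varepsilon^{1+d/2}\le1$ and $1+d/2<\min\{4,1+\rho\}$.

*Case* (d). Use the alternating layer and (21). Since $2\gamma<d$, we get $\sum_j\Delta_j\le CN^2\varepsilon^{4+(d-2)/\gamma}\le C\kappa$.

*Case* (e). Use the alternating layer and (20). Since $\gamma<k$, we get $\sum_j\Delta_j\le CN^2\varepsilon^{3+\rho}\le C\kappa$.

In each case $\mathbf Ee^Z-1\le C\kappa$, and the theorem follows by taking $\kappa$ small. □

**PROOF OF THEOREM 3.** By (5), the minimizer $\hat G$ of $R_{n,m}$ satisfies $\mathbf E_{f,g}R(\hat G)-R^*\le Cr_N$ on $\mathcal F$. Since $\frac12-R^*=\|s\|_1/4$, this gives (3).

For (4), use the double layer with $\varepsilon$ chosen as in case (b) above. For any rule $\tilde G$, a change of measure and the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathbf E\Big\{\frac12-\mathbf E_{f,g}R(\tilde G)\Big\}&=\frac12\,\mathbf E_0\int_{\tilde G}\mathbf E\{\Lambda_ss(x)\}\,dx\\&\le\frac12\Big(\mathbf E_0\int_K[\mathbf E\{\Lambda_ss(x)\}]^2dx\Big)^{1/2}\\&=\frac12\Big(\mathbf E\big\{\langle s,s'\rangle(1+\langle s,s'\rangle)^N\big\}\Big)^{1/2}.\end{aligned}\tag{23}$$
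All moments of $\langle s,s'\rangle$ are nonnegative, because $\mathbf E\langle s,s'\rangle^i$ is the squared $L_2(K^i)$ norm of $\mathbf Es^{\otimes i}$. Therefore
$$N\,\mathbf E\big\{\langle s,s'\rangle(1+\langle s,s'\rangle)^N\big\}\le\sum_{i\ge1}\frac{\mathbf EZ^i}{(i-1)!}\le\mathbf Ee^{2Z}-1 .$$
For small $\kappa$, (22) allows us to apply Lemma 3 to the variables $2Z_S$, with $4\Delta_j$ in place of $\Delta_j$. The conclusion of that lemma involves only $\Delta_0$, which in the present range is much smaller than $\sum_j\Delta_j$. By (19),
$$\mathbf Ee^{2Z}-1\le12\Delta_0\le C\big\{N\varepsilon^4+N^2\varepsilon^{d_*+2}\log(1/\varepsilon)\big\}.$$

The number $\frac12-R^*$ is the same for all realizations of $s$ and is at least $c\varepsilon$. Divide (23) by it, and use $N\le\varepsilon^{-1-\rho}$. We obtain
$$\mathbf E\operatorname{eff}(\tilde G;f,g)\le C\big\{\varepsilon^2+\varepsilon^{d_*-1-\rho}\log(1/\varepsilon)\big\}^{1/2}.$$
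The assumption $\gamma>\gamma_1$ means that $\rho<d_*/2$. Hence $d_*-1-\rho>d_*/2-1\ge\frac12$, and the last bound is at most $C\varepsilon^{1/4}$. Finally, $\rho<3$ gives $\varepsilon\le N^{-1/4}$. Since every realization of $(f,g)$ lies in $\mathcal F(cr_N)$, (4) follows. □

## REFERENCES

ARIAS-CASTRO, E., CANDÈS, E. J., HELGASON, H. and ZEITOUNI, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36**.

ARIAS-CASTRO, E., DONOHO, D. L. and HUO, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.* **34**.

ARIAS-CASTRO, E., EFROS, B. and LEVI, O. (2010). Networks of polynomial pieces with application to the analysis of point clouds and images. *J. Approx. Theory* **162**. arXiv:0709.0258.

ARIAS-CASTRO, E., PELLETIER, B. and SALIGRAMA, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* **30**. arXiv:1607.08156.

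BRONSHTEIN, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17**.

DERRIDA, B. and GRIFFITHS, R. B. (1989). Directed polymers on disordered hierarchical lattices. *Europhys. Lett.* **8**.

DIAKONIKOLAS, I., KANE, D. M. and LIU, S. (2024). Testing closeness of multivariate distributions via Ramsey theory. In *Proc. ACM Symposium on Theory of Computing*.

DIAKONIKOLAS, I., KANE, D. M. and NIKISHKIN, V. (2015). Testing identity of structured distributions. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

FRIEDMAN, J. H. (2004). On multivariate goodness-of-fit and two-sample testing. Technical report, Stanford Linear Accelerator Center.

GEMAN, D. and HOROWITZ, J. (1980). Occupation densities. *Ann. Probab.* **8**.

GERBER, P. R., HAN, Y. and POLYANSKIY, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.

GRETTON, A., BORGWARDT, K. M., RASCH, M. J., SCHÖLKOPF, B. and SMOLA, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* **13**.

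HAN, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49**. (Numbering as in arXiv:1905.12823.)

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Lecture Notes in Statist.* **169**. Springer, New York.

MAMMEN, E. and TSYBAKOV, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.

STEINERBERGER, S. (2020). A metric Sturm–Liouville theory in two dimensions. *Calc. Var. Partial Differential Equations* **59**.

TANG, R. and YANG, Y. (2023). Minimax nonparametric two-sample test under adversarial losses. In *Proc. International Conference on Artificial Intelligence and Statistics*.
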